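\documentclass[letterpaper,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\gcc}{\texttt{GCC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newcommand{\yb}{\overline{\mathbf{y}}}
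\newcommand{\fhat}{\widehat{f}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Jsc}{J_{\mathrm{sc}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fundamental Limits of General Coded Computing with Linear Decoding:
Repetition Is Order-Optimal for Every Nonlinear Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General coded computing (\gcc{}) protects a batch of $K$ function evaluations
against $q$ adversarial workers among $N$ without locating them: the master
node applies a linear smoother to everything it receives. Moradi, Akbarinodehi,
and Maddah-Ali proved an error bound $\mathcal{O}((q/N)^{6/5})$ for a fixed
batch and a lower bound of order $K^{-1}(q/N)^2$ for their decoder. They asked
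whether other kernels or penalties can do better.

We determine the best error attainable by any affine encoder combined with any
decoder that adds up separate contributions of the workers. The code may be
tailored to the function and to the input distribution. For \emph{every}
bounded function that is not affine on the data, and independent inputs whose
law has a density bounded below on some cube, the optimal mean squared error is
of order $\min\{K(q/N)^2,\,q/N\}$ for all $N\geq K$. This is the error of
repeating each input and averaging the answers. In particular, the rate
$(q/N)^{6/5}$ is attainable if and only if $K=\mathcal{O}((N/q)^{4/5})$. For
encoders with scalar coefficients, continuous functions, and positive input
densities, we also find the exact leading constant as $q/N\to0$. Coding
improves on repetition by a factor of at most four, and this factor tends to one
as $K$ grows. The main tool is an inequality showing that one affine
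combination of the batch carries a bounded total amount of nonlinear
information about the individual inputs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A master node that delegates a computation to worker nodes must allow for some
of the answers being false. The simplest protection is to give the same input
to several workers. Coded computing instead gives each worker a combination of
many inputs, so that one answer can help to protect many results. For
polynomial computations, Lagrange coded computing (LCC)~\cite{lcc} achieves this
with a number of workers that is additive in the batch size $K$ and the
adversarial budget $q$. Berrut approximated coded computing
(\texttt{BACC})~\cite{bacc} extends the approach to general functions. LCC and
the robust versions of \texttt{BACC}~\cite{approxifer,rbacc} all include a step
that locates the false answers.

Moradi, Akbarinodehi, and Maddah-Ali~\cite{gcc,gccconf}, building on the
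straggler version of \gcc{}~\cite{gccstrag}, proposed to omit this step. Their
encoder and decoder are smoothing splines. Once the smoothing parameters are
fixed, both are linear maps that can be applied in linear time. For bounded
adversarial outputs and a fixed batch, they obtain mean squared error
$\mathcal{O}((q/N)^{6/5})$ with $N$ workers. They also prove that their decoder
has error at least of order $K^{-1}(q/N)^2$ for every
function~\cite[Theorem~4]{gcc}. They leave open whether higher-order penalties
or other kernels give better rates.

Changing the kernel, the penalty, or the design points only changes the two
linear maps. We therefore ask what the best pair of maps achieves. The
dependence on $K$ is essential to this question. For a fixed batch, repetition
followed by averaging already has error $\mathcal{O}(K(q/N)^2)$, and the purpose
of mixing inputs is to remove the factor $K$. For a function that is linear on
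the data, a linear code does remove it, up to logarithms
(Section~\ref{sec:examples}). The known lower bound leaves room for the same
gain on general functions.

We show that no other function admits such a gain. The reason is as follows. A
bounded function of a sum of $K$ independent inputs can have correlation of
order $K^{-1/2}$ with every input. Its correlations with the \emph{nonlinear
parts} of the $K$ desired outputs, however, sum to a constant, whatever the
weights in the sum. A worker can thus supply the nonlinear part of about one
output. The decoder must weight the workers as heavily as it would under
repetition, and the adversary can exploit these weights.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Optimal Rate for Every Function:}
The optimal error is of order $\min\{K(q/N)^2,q/N\}$ for each non-affine
function separately, on average over the batch (Theorem~\ref{th:main}). The
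converse allows the decoder to process each answer by an arbitrary nonlinear map
before summing. For Gaussian inputs and scalar encoding coefficients, the
constant is explicit and free of the dimension (Theorem~\ref{th:gauss}).

\item \textbf{Exact Leading Constant:}
For scalar encoding coefficients and fixed $K$, we identify the limit of the
optimal error divided by $(q/N)^2$. For large $K$, not even a constant factor
can be gained over repetition (Theorem~\ref{th:exact}).

\item \textbf{Arbitrary Encoders:}
A lower bound of the same order holds for nonlinear encoders if the decoder has
a bounded Lebesgue constant (Theorem~\ref{th:stable}). On random batches with
$K\leq N/q$, this improves the converse of~\cite{gcc} by a factor of order
$K^2$. The bound also holds for batch-dependent codes if the function is a
network with a Gaussian first layer (Theorem~\ref{th:layer}).

\item \textbf{Necessity of the Hypotheses:}
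Three constructions beat repetition by an unbounded factor. They use,
respectively, a function that is linear on the data, discrete inputs, and a
quadratic decoder.
\end{enumerate}

Section~\ref{sec:problem} defines the model, and Section~\ref{sec:prelim}
collects the facts we use. The results are stated and compared with earlier
work in Section~\ref{sec:results}, and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:examples} gives the constructions.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. Vectors and matrices are bold, $\norm{\cdot}$ is
the Euclidean norm, and $\norm{\cdot}_{\op}$ is the operator norm. In a product
of Euclidean spaces, $\iota_k\bv$ has $\bv$ in block $k$ and zeros elsewhere.
For a function $g$, $\norm{g}_1$ is its $L^1$ norm under Lebesgue measure. All
functions are Borel measurable.

\section{Problem Formulation}\label{sec:problem}

The master node wants $f(\x_1),\ldots,f(\x_K)$, where
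$f:\R^d\to\Y:=[-T,T]^m$. No smoothness is assumed. Unless stated otherwise,
the inputs in the batch $\X=(\x_1,\ldots,\x_K)$ are independent, with a common
law $P$ of finite second moment. An \emph{attack} $A$ consists of a set
$\mathcal{B}\subseteq[N]$ with $\abs{\mathcal{B}}\leq q$ and values
$\ba_j\in\Y$ for $j\in\mathcal{B}$, where $1\leq q\leq N$. This is the adversary
of~\cite{gcc} when its output bound $T_a$ is at least the bound $T_f$ on $f$.
Remark~\ref{rem:ext} treats $T_a<T_f$.

A \emph{scheme} has three stages.
\begin{enumerate}[label={\rm(\arabic*)},leftmargin=1.8em]
\item \emph{Encoding:} Worker $j$ receives an affine function of the batch,
\begin{align}\label{eq:enc}
\xt_j=\bb_j+\sum_{k=1}^K\bE_{jk}\x_k,
\qquad \bb_j\in\R^d,\quad \bE_{jk}\in\R^{d\times d}.
\end{align}
The encoder is \emph{scalar} if $\bE_{jk}=e_{jk}\bI$ for real numbers $e_{jk}$.

\item \emph{Computation:} The honest answer is $\y_j=f(\xt_j)$. The master node
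receives $\yb_j=\y_j$ for $j\notin\mathcal{B}$ and $\yb_j=\ba_j$ for
$j\in\mathcal{B}$.

\item \emph{Decoding:} The estimate of $f(\x_k)$ is
\begin{align}\label{eq:dec}
\fhat_k=L_k(\X)+\sum_{j=1}^N W_{kj}(\yb_j),
\end{align}
where $L_k$ is affine and $W_{kj}:\Y\to\R^m$ is any bounded function. We call
such a decoder \emph{additive}. It is \emph{linear} if $L_k=0$ and
$W_{kj}(\y)=w_{kj}\y$ for real numbers $w_{kj}$.
\end{enumerate}
The coefficients and functions in \eqref{eq:enc} and \eqref{eq:dec} may depend
on $f,P,K,N$, and $q$, but not on the realized batch. A statement about one
known function needs some restriction of this kind, since an unrestricted master
node could evaluate $f$ itself. An additive decoder can clip, quantize, or
reweight each answer, but it cannot compare two answers. Both \texttt{BACC} and
\gcc{} with fixed smoothing parameters have a scalar encoder and a linear
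decoder. The same holds for every variant of \gcc{} with another kernel or
another quadratic penalty.

The \emph{loss} is the worst-case error used in~\cite{gcc}, and the \emph{risk}
is its mean:
\begin{align}
\Loss(\X):=\sup_A\frac1K\sum_{k=1}^K\norm{\fhat_k-f(\x_k)}^2,
\qquad R:=\E\,\Loss(\X).
\end{align}
Let $J$ be the infimum of $R$ over all schemes, and let $\Jsc\geq J$ be the
infimum over schemes with scalar encoders. Throughout, we put
\begin{align}
\eps:=\frac qN,\qquad \Phi:=\min\{K\eps^2,\eps\},\qquad
\mathcal{R}:=\overline{f(\R^d)},\qquad D:=\operatorname{diam}\mathcal{R}.
\end{align}

\section{Preliminaries}\label{sec:prelim}

\subsection{Correlation with Bounded Functions}

For a real random variable $\psi$ with $\E\psi=0$ and a random vector $\y$, let
\begin{align}
\gamma(\psi;\y):=\E\big|\E[\psi\mid\y]\big|
=\sup_{\abs{h}\leq1}\E[\psi\,h(\y)].
\end{align}
Replacing $\y$ by a function of $\y$ cannot increase $\gamma$. If $h$ takes
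values in an interval of length $2\omega$, then subtracting the midpoint gives
\begin{align}\label{eq:gamma}
\abs{\E[\psi\,h(\y)]}\leq\omega\,\gamma(\psi;\y).
\end{align}

\subsection{Correlated Gaussian Vectors}

Let $\z,\z'$ be jointly Gaussian standard vectors with cross-covariance
$\rho\bI$. By Mehler's formula, the map $\psi\mapsto\E[\psi(\z)\mid\z']$
multiplies the Hermite component of degree $i$ by
$\rho^i$~\cite[Chapter~11]{odonnell}. Hence, if $\E\psi(\z)^2=1$ and $\psi$ is
orthogonal to all affine functions, then
\begin{align}\label{eq:mehler}
\gamma(\psi(\z);\z')\leq\rho^2.
\end{align}

\subsection{Smoothing-Spline Weights}\label{sec:spline}

The decoder of~\cite{gcc} is linear, with
$w_{kj}=N^{-1}G_{N,\lambda}(\alpha_k,\beta_j)$. Here $\alpha_k\in[0,1]$,
$\beta_j=(j-1)/(N-1)$, and $G_{N,\lambda}$ is the weight function of the cubic
smoothing spline with parameter $\lambda$. Put $h=\lambda^{1/4}$.
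By~\cite[Lemma~5]{gcc} and the explicit kernel used there, which come
from~\cite{messer,nychka}, there are constants $c_0,c_1,C>0$ such that
\begin{align}\label{eq:spline}
\abs{G_{N,\lambda}(s,t)}\leq \frac Ch\Big(e^{-c_1\abs{s-t}/h}+e^{-c_1/h}\Big)
\qquad\text{whenever } c_0/N<h\leq1.
\end{align}
We use this bound only in Corollary~\ref{cor:spline}.

\section{Limits of Coding with Additive Decoders}\label{sec:results}

\subsection{The Optimal Rate}

We use two assumptions.
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=3.8em]
\item \emph{Nondegenerate inputs:} On some cube with nonempty interior, $P$
dominates a positive multiple of Lebesgue measure.
\item \emph{Nonlinear computation:} $f$ does not agree $P$-almost everywhere
with an affine map.
\end{enumerate}
If (A2) fails, then $J=0$, because the terms $L_k$ can do the whole computation.

For $N\geq K$, the \emph{repetition scheme} sends each input to
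$\lfloor N/K\rfloor$ workers. It projects each answer onto the convex hull of
$\mathcal{R}$ and averages the answers that belong to the same input.

\begin{theorem}[Optimal rate]\label{th:main}
Under \textnormal{(A1)} and \textnormal{(A2)}, there is a constant
$c=c(f,P)>0$ such that, for all $K\geq1$ and $1\leq q\leq N$,
\begin{align}
J\geq c\,\min\Big\{K\Big(\frac qN\Big)^2,\ \frac qN\Big\}.
\end{align}
If $N\geq K$, the repetition scheme satisfies $\Loss(\X)\leq4D^2\Phi$ for every
batch.
\end{theorem}

\begin{corollary}[Range of the exponent $6/5$]\label{cor:range}
Assume \textnormal{(A1)} and \textnormal{(A2)}. Along any sequence with
$N\geq K$ and $q/N\to0$, we have $J=\mathcal{O}((q/N)^{6/5})$ if and only if
$K=\mathcal{O}((N/q)^{4/5})$. The best exponent of $q/N$ that holds uniformly in
$K$ is one.
\end{corollary}

\begin{remark}[Complexity and Unknown Budget]
Without the projection, the repetition scheme is linear and costs
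$\mathcal{O}(N(d+m))$ operations. Its bound then holds with $2\sqrt m\,T$ in
place of $D$. The scheme does not use $q$. Within our class of schemes,
knowledge of the budget, which~\cite{gcc} uses for tuning, is therefore worth at
most a constant factor.
\end{remark}

\begin{remark}[Extensions]\label{rem:ext}
The converse uses only that $\y_j$ is some $\Y$-valued function of $\xt_j$. It
remains true if each worker runs its own function, such as a learned parity
model~\cite{parm}. For linear decoders it also holds when $T_a<T_f$. The ranges
in \eqref{eq:gamma} then grow by a factor of at most $T_f/T_a$, and $\Gamma$ in
the conclusion of Lemma~\ref{lem:reduction} is multiplied by this factor.
\end{remark}

For Gaussian inputs, the constant is governed by the distance from $f$ to the
affine functions. Define
\begin{align}
\nu(f,P)^2:=\max_{\norm{\bu}=1}\ \min_{\ell\text{ affine}}\
\E_{\x\sim P}\big(\ip{\bu}{f(\x)}-\ell(\x)\big)^2.
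\end{align}

\begin{theorem}[Dimension-free bound]\label{th:gauss}
If $P$ is a nondegenerate Gaussian law, then $\Jsc\geq\nu(f,P)^2\,\Phi/32$.
\end{theorem}

\subsection{The Exact Leading Constant}

For a batch $\X$, define
\begin{align}
\mathcal{S}(\X):=\{\iota_k(\ba-f(\x_k)):\ k\in[K],\ \ba\in\mathcal{R}\}
\subset\R^{mK}.
\end{align}
Up to scaling, the errors that one worker can cause under repetition form the
convex hull of this set. Let $\mathcal{V}$ be the linear space of functions
\begin{align}\label{eq:V}
\bc(\X)=L(\X)+\sum_{i=1}^M U_i\Big(f\Big(\bb_i+\sum_{k}e_{ik}\x_k\Big)\Big),
\end{align}
where $M$ is finite, $L$ is affine, and each $U_i:\Y\to\R^{mK}$ is bounded.
These are the functions that a scheme with a scalar encoder can compute when all
workers are honest. Put
\begin{align}
\kappa_K:=\inf_{\bc\in\mathcal{V}}\
\E\max_{\bv\in\mathcal{S}(\X)}\norm{\bv-\bc(\X)}^2.
\end{align}

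\begin{theorem}[Exact constant]\label{th:exact}
Let $f$ be continuous and nonconstant, and let $P$ have a density that is
positive almost everywhere on $\R^d$. For every fixed $K$,
\begin{align}
\lim_{q/N\to0}\frac{\Jsc}{K(q/N)^2}=\kappa_K.
\end{align}
Moreover, $D^2/4\leq\kappa_K\leq D^2$, and $\kappa_K\to D^2$ as $K\to\infty$.
\end{theorem}

\begin{remark}[Interpretation of the Constant]
In the same limit, the normalized risk of repetition is at most $D^2$, by
\eqref{eq:rep} below. The only gain available from coding is the correction
$\bc$, which recenters the set of possible errors. It is worth a factor of at
most four, and the factor tends to one as $K$ grows. For $d=1$ every encoder is
scalar, and $\mathcal{V}$ is dense in $L^2(P^K)$, because one-hidden-layer
networks with a bounded nonconstant activation are dense in $L^2$ of any finite
measure~\cite[Theorem~1]{hornik}. In that case $\kappa_K$ is the mean squared
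radius of the smallest ball containing $\mathcal{S}(\X)$.
\end{remark}

\subsection{Arbitrary Encoders}

In~\cite{gcc}, the smoothing parameter of the encoder may depend on the batch,
and the lower bound allows an arbitrary encoding curve. The next theorem gives
the encoder the same freedom. It needs neither (A1) nor (A2).

\begin{theorem}[Stable linear decoders]\label{th:stable}
Let the coded inputs be arbitrary functions of $\X$. Let the decoder be linear,
with $\sum_j\abs{w_{kj}}\leq\Lambda$ for all $k$, where $\Lambda\geq1$. Put
$\sigma^2:=\max_{i\in[m]}\operatorname{Var}f_i(\x_1)$. Then
\begin{align}
R\geq\frac{\sigma^4}{128\,T^2\Lambda^2}\,\Phi.
\end{align}
\end{theorem}

\begin{corollary}[Smoothing-spline decoding]\label{cor:spline}
Consider the decoder of Section~\ref{sec:spline} with any fixed points
$\alpha_k$ and any fixed $\lambda$ such that $c_0/N<\lambda^{1/4}\leq1$. For
every encoder, $R\geq c\,\sigma^4T^{-2}\Phi$, where $c>0$ is an absolute
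constant.
\end{corollary}

The average over the batch is needed here. If all inputs coincide, averaging all
$N$ answers has loss $\mathcal{O}(\eps^2)$ for every $K$. The randomness can,
however, be moved from the batch to the function. The whole code may then depend
on the batch.

\begin{theorem}[Networks with a Gaussian first layer]\label{th:layer}
Fix unit vectors $\x_1,\ldots,\x_K$, and put
$\chi:=\norm{\sum_k\x_k\x_k^\top}_{\op}$. Let $f(\x)=\varphi(\bG\x)$, where
$\varphi:\R^p\to\Y$ is arbitrary and $\bG\in\R^{p\times d}$ has independent
standard Gaussian entries. Let the coded inputs and an additive decoder be
chosen in any way from the batch and $\varphi$, independently of $\bG$. Then
\begin{align}
\E_{\bG}\,\Loss(\X)\geq
\frac{\nu(\varphi,\mathcal{N}(0,\bI))^2}{8(1+\chi)^2}\,\Phi.
\end{align}
\end{theorem}

\subsection{Comparison with Existing Results}

The closest earlier converse is the bound $T_a^2\eps^2/K$
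of~\cite[Theorem~4]{gcc} for the smoothing-spline decoder. Its attack corrupts
the $q$ heaviest workers of one output with aligned signs.
Lemma~\ref{lem:attack} extends that attack to many outputs at once. Lower bounds
for regression with corrupted labels~\cite{zhao,robustreg} are worst-case over a
function class and do not optimize over a code.

Yu \emph{et al.}~\cite{lcc} showed that, among input-oblivious linear schemes,
repetition is optimal for the \emph{exact} computation of polynomials whose
degree exceeds the number of stragglers. Rudow, Rashmi, and
Guruswami~\cite{rudow} showed how input-dependent schemes can avoid that bound.
Those arguments are algebraic. Ours concern approximate recovery and apply
already to functions that are quadratic on the data. The theme that a decoder
cannot profit from coding if it reads symbols one at a time appears in the work
of Katz and Trevisan on one-query locally decodable codes~\cite{kt}. In our
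setting such a decoder can profit, and it is the nonlinearity of $f$ that
prevents the gain.

Our main inequality, Lemma~\ref{lem:influence}, is related to the maximal
correlation theorem of Dembo, Kagan, and Shepp~\cite{dks}. Under a spectral-gap
assumption, Johnson~\cite{johnson} bounded the next singular value of the same
conditional expectation operator. His result gives an $L^2$ form of the lemma
for equally weighted sums of real variables. A converse for all codes needs a
bound that is uniform over arbitrary matrix weights. Our proof splits off a
smooth component of $P$ and integrates by parts, a device used for limit
theorems in total variation~\cite{bally}. We combine it with a count of leverage
scores.

\section{Proofs of the Main Results}\label{sec:proofs}

The lemmas stated in this section are proved in the Appendix.

\subsection{A General Lower Bound}

For an additive decoder and a unit vector $\bu\in\R^m$, define
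\begin{align}
\omega_{kj}:=\frac12\sup_{\y,\y'\in\Y}\ip{\bu}{W_{kj}(\y)-W_{kj}(\y')},
\qquad
B_{\bu}:=\sum_{j=1}^N\max_{k\in[K]}\omega_{kj}.
\end{align}
Thus $B_{\bu}$ adds up the largest effect that each worker can have on a single
output. The first lemma converts this quantity into an attack.

\begin{lemma}[Attack]\label{lem:attack}
For every additive decoder, every batch, and every collection of honest answers,
\begin{align}
\Loss(\X)\geq\frac{\Phi}{8}\Big(\frac{B_{\bu}}K\Big)^2.
\end{align}
\end{lemma}

The second lemma uses the fact that an accurate decoder needs a large $B_{\bu}$
if no single answer is well correlated with many outputs.

\begin{lemma}[Reduction to correlations]\label{lem:reduction}
Fix an additive decoder and a unit vector $\bu$. Let the desired outputs
$f(\x_k)$ and the honest answers $\y_j\in\Y$ be random. Suppose that real random
variables $\psi_1,\ldots,\psi_K$ satisfy
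\begin{align}
\E\psi_k=0,\quad \E\psi_k^2=1,\quad \E[\psi_kL_k(\X)]=0,\quad
\E[\psi_k\ip{\bu}{f(\x_k)}]=\nu>0,
\end{align}
and that $\sum_k\gamma(\psi_k;\y_j)\leq\Gamma$ for every $j\in[N]$. Then
\begin{align}
\E\,\Loss\geq\frac{\nu^2}{8(1+\Gamma)^2}\,\Phi.
\end{align}
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:range}}

\subsubsection{Converse}
The key step is a bound on $\Gamma$ that depends neither on $K$ nor on the
encoder.

\begin{lemma}[Nonlinear information in an affine combination]
\label{lem:influence}
Assume \textnormal{(A1)}. Let $\psi:\R^d\to\R$ be bounded, compactly supported,
and orthogonal in $L^2(P)$ to all affine functions. There is a constant
$C_0=C_0(P,\psi)$ such that, for all $K,p\geq1$ and all
$\bE_1,\ldots,\bE_K\in\R^{p\times d}$,
\begin{align}
\sum_{k=1}^K\gamma\Big(\psi(\x_k);\ \sum_{l=1}^K\bE_l\x_l\Big)\leq C_0\,p.
\end{align}
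\end{lemma}

We now construct $\psi$. Suppose that, on every ball containing the cube of
(A1), $f$ agrees $P$-almost everywhere with an affine map. These maps agree
Lebesgue-almost everywhere on the cube, so they coincide. This contradicts (A2).
Hence there are a ball $\mathcal{K}$ and a coordinate $i$ such that $f_i$ is not
$P$-almost everywhere affine on $\mathcal{K}$.

Let $\ell$ be the best affine approximation of $f_i$ in $L^2(P|_{\mathcal{K}})$,
and set
\begin{align}
\nu^2:=\int_{\mathcal{K}}(f_i-\ell)^2\,dP>0,\qquad
\psi:=\nu^{-1}(f_i-\ell)\mathbf{1}_{\mathcal{K}}.
\end{align}
This function satisfies the hypotheses of Lemma~\ref{lem:influence}. Also,
$\int\psi^2dP=1$ and $\int\psi f_i\,dP=\nu$. Put $\psi_k=\psi(\x_k)$.
Independence and orthogonality give $\E[\psi_kL_k(\X)]=0$. Since $\y_j$ is a
function of $\sum_l\bE_{jl}\x_l$, Lemma~\ref{lem:reduction} applies with
$\Gamma=C_0d$ and with $\bu$ the $i$th coordinate vector. This proves the lower
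bound with $c=\nu^2/(8(1+C_0d)^2)$.

\subsubsection{Achievability}
Let $r=\lfloor N/K\rfloor\geq N/(2K)$. Suppose that $q_k$ of the $r$ workers
assigned to $\x_k$ are corrupted. The convex hull of $\mathcal{R}$ has diameter
$D$, so $\norm{\fhat_k-f(\x_k)}\leq Dq_k/r$. Since
$\sum_kq_k^2\leq q\min\{q,r\}$, we obtain
\begin{align}\label{eq:rep}
\Loss(\X)\leq D^2\min\Big\{\frac{q^2}{Kr^2},\frac q{Kr}\Big\}\leq4D^2\Phi.
\end{align}
Corollary~\ref{cor:range} follows by comparing $\Phi$ with $\eps^{6/5}$, and by
noting that $\Phi=\eps$ when $K\geq1/\eps$.

\subsection{Proofs of Theorems~\ref{th:gauss} and~\ref{th:layer}}

For Theorem~\ref{th:gauss}, write each $\x_k$ as the same invertible affine
function of a standard Gaussian vector $\z_k$. We may assume that
$\nu=\nu(f,P)>0$. Take $\bu$ and $\ell$ attaining $\nu$, and let
$\psi_k=\nu^{-1}(\ip{\bu}{f(\x_k)}-\ell(\x_k))$. These variables satisfy the
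four identities of Lemma~\ref{lem:reduction}.

If all $e_{jk}$ vanish, then $\y_j$ is constant and $\gamma(\psi_k;\y_j)=0$.
Otherwise, put $\rho_{jk}=e_{jk}/(\sum_le_{jl}^2)^{1/2}$. Then $\y_j$ is a
function of the standard Gaussian vector $\sum_l\rho_{jl}\z_l$, whose
cross-covariance with $\z_k$ is $\rho_{jk}\bI$. By \eqref{eq:mehler},
\begin{align}
\sum_k\gamma(\psi_k;\y_j)\leq\sum_k\rho_{jk}^2=1.
\end{align}
Lemma~\ref{lem:reduction} with $\Gamma=1$ gives the theorem.

For Theorem~\ref{th:layer}, put $\z_k=\bG\x_k$ and define $\psi_k$ from
$\varphi(\z_k)$ in the same way. Now $L_k(\X)$ is deterministic, so
$\E[\psi_kL_k(\X)]=0$. If $\xt_j=0$, then $\y_j$ is constant. Otherwise $\y_j$
is a function of the standard Gaussian vector $\bG\xt_j/\norm{\xt_j}$. Its
cross-covariance with $\z_k$ is $\rho_{jk}\bI$, where
$\rho_{jk}=\ip{\x_k}{\xt_j}/\norm{\xt_j}$. Since $\sum_k\rho_{jk}^2\leq\chi$,
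Lemma~\ref{lem:reduction} applies with $\Gamma=\chi$. That lemma does not
require the $\psi_k$ to be independent.

\subsection{Proof of Theorem~\ref{th:exact}}

Write $F(\X)=(f(\x_k))_{k\in[K]}\in\R^{mK}$. Since $q\geq1$, the condition
$\eps\to0$ implies $N\to\infty$.

\subsubsection{Achievability}
Fix $\eta\in(0,1)$ and a function $\bc\in\mathcal{V}$ with $M\geq1$ terms in
\eqref{eq:V}. Run the repetition scheme with $r=\lfloor(1-\eta)N/K\rfloor$
workers per input. Assign $s=\lfloor\eta N/M\rfloor$ further workers to each
term of \eqref{eq:V}, and estimate that term by averaging $U_i(\yb_j)$ over its
workers. Adding $L(\X)$ gives an estimate $\widehat{\bc}$ such that, under every
attack,
\begin{align}
\norm{\widehat{\bc}-\bc(\X)}\leq\frac{2q}s\max_i\sup_{\y}\norm{U_i(\y)}
=\mathcal{O}(\eps).
\end{align}
The decoder outputs the repetition estimate minus $(q/r)\widehat{\bc}$. This
decoder is additive.

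The error of the repetition estimate is $r^{-1}$ times a sum of at most $q$
points of the convex hull of $\mathcal{S}(\X)$. Since $0\in\mathcal{S}(\X)$, it
equals $q/r$ times a point of this hull. By convexity of the norm,
\begin{align}
\sqrt{K\Loss(\X)}\leq\frac qr\Big(\max_{\bv\in\mathcal{S}(\X)}
\norm{\bv-\bc(\X)}+\mathcal{O}(\eps)\Big).
\end{align}
We have $q/(r\eps)\to K/(1-\eta)$. Square, take expectations, let $\eps\to0$ and
then $\eta\to0$, and optimize over $\bc$. This gives
$\limsup\Jsc/(K\eps^2)\leq\kappa_K$.

\subsubsection{Converse}
Take a sequence of schemes with scalar encoders such that $\eps\to0$ and
$R/\eps^2$ has a finite limit. We must show that this limit is at least
$K\kappa_K$. We suppress the sequence index and pass to subsequences freely.
Define
\begin{align}
h_j(\X):=\big(W_{kj}(f(\xt_j))\big)_{k\in[K]},\qquad
L:=(L_k)_{k\in[K]},\qquad
\Delta:=L+\sum_jh_j-F.
\end{align}
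Thus $\Delta\in\mathcal{V}$ is the error when there is no attack. The next lemma
says that, in the limit, separate groups of workers compute the separate
outputs.

\begin{lemma}[Asymptotic decomposition]\label{lem:decomp}
Under the hypotheses of Theorem~\ref{th:exact}, suppose that
$R=\mathcal{O}(\eps^2)$ and $\eps\to0$. After moving constants from the $W_{kj}$
into the $L_k$ and passing to a subsequence, there are disjoint sets
$\mathcal{J}_1,\ldots,\mathcal{J}_K\subseteq[N]$ such that each
$H_k:=\sum_{j\in\mathcal{J}_k}h_j$ converges weakly in $L^2(P^K)$ to
$\iota_kf(\x_k)$ plus a constant.
\end{lemma}

Let $N_k=\max\{q,\abs{\mathcal{J}_k}\}$. We may assume that $N_k/N\to\pi_k$, and
then $\sum_k\pi_k\leq1$. Fix $k$ and a second batch $\X'$. Corrupt a uniformly
random subset of $\mathcal{J}_k$ of size $\min\{q,\abs{\mathcal{J}_k}\}$, and let
its members give the honest answers for $\X'$. The mean of the resulting error
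vector is $\Delta(\X)+(q/N_k)(H_k(\X')-H_k(\X))$. Its norm is at most
$\sqrt{K\Loss(\X)}$. With $Z:=\sqrt{K\Loss}/\eps$, this reads
\begin{align}\label{eq:cone}
\frac{N_k}N\,Z(\X)\geq
\Big\lVert\frac{N_k}N\,\frac{\Delta(\X)}\eps+H_k(\X')-H_k(\X)\Big\rVert.
\end{align}

The sequence $Z$ is bounded in $L^2(P^K)$, and $\norm{\Delta}/\eps\leq Z$. We may
therefore assume that $Z\to Z^\infty$ and $-\Delta/\eps\to\bc$ weakly. The limit
$\bc$ lies in the closure of $\mathcal{V}$. The pairs $(z,\bv)$ with
$z\geq\norm{\bv}$ almost everywhere form a closed convex subset of
$L^2(P^K\otimes P^K)$, which is consequently weakly closed. Hence
\eqref{eq:cone} passes to the limit. For almost every $(\X,\X')$,
\begin{align}
\pi_kZ^\infty(\X)\geq\norm{\iota_k(f(\x'_k)-f(\x_k))-\pi_k\bc(\X)}.
\end{align}
By Fubini's theorem, continuity of $f$, and positivity of the density, for almost
every $\X$ we may replace $f(\x_k')$ by any $\ba\in\mathcal{R}$. Since $f$ is
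nonconstant, this forces $\pi_k>0$.

For $\tau\in(0,\infty)^K$, define
\begin{align}
\kappa(\tau):=\inf_{\bc\in\mathcal{V}}\ \E\max_{k\in[K],\,\ba\in\mathcal{R}}
\norm{\tau_k\iota_k(\ba-f(\x_k))-\bc(\X)}^2.
\end{align}
The expectation is continuous in $\bc\in L^2(P^K)$, so the infimum over the
closure of $\mathcal{V}$ is the same. We have shown that
$\E(Z^\infty)^2\geq\kappa(\tau)$ for $\tau_k=1/\pi_k$.

The function $\kappa$ is convex, because the expectation is jointly convex in
$(\tau,\bc)$. It is homogeneous of degree two. It is also symmetric, because
$P^K$ and $\mathcal{V}$ are invariant under simultaneous permutation of the
inputs and the output blocks. Averaging over permutations gives
$\kappa(\tau)\geq\overline{\tau}^{\,2}\kappa_K$, where
$\overline{\tau}=K^{-1}\sum_k1/\pi_k\geq K$. By weak lower semicontinuity of the
norm,
\begin{align}
\lim\frac{KR}{\eps^2}=\lim\E Z^2\geq\E(Z^\infty)^2\geq K^2\kappa_K.
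\end{align}

\subsubsection{Bounds on the constant}
The choice $\bc=0$ gives $\kappa_K\leq D^2$. The set $\mathcal{S}(\X)$ contains
two points at distance $D$, so $\kappa_K\geq D^2/4$.

Choose $\ba,\ba'\in\mathcal{R}$ with $\norm{\ba-\ba'}=D$, and fix $\eta\in(0,D)$.
Let $s$ be the number of indices $k$ with $\norm{f(\x_k)-\ba'}<\eta$. This event
has positive probability for each $k$, so $s\to\infty$ in probability as
$K\to\infty$. The corresponding vectors
$\bv_k=\iota_k(\ba-f(\x_k))\in\mathcal{S}(\X)$ are orthogonal and have norm at
least $D-\eta$. If $s\geq1$ and $\overline{\bv}$ is their average, then every
$\bc\in\R^{mK}$ satisfies
\begin{align}
\max_k\norm{\bv_k-\bc}^2\geq\frac1s\sum_k\norm{\bv_k-\overline{\bv}}^2
\geq\Big(1-\frac1s\Big)(D-\eta)^2,
\end{align}
where $k$ runs over these $s$ indices. Letting $K\to\infty$ and then $\eta\to0$
shows that $\kappa_K\to D^2$.

\subsection{Proof of Theorem~\ref{th:stable} and Corollary~\ref{cor:spline}}

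Assume that $\sigma>0$. Let $i$ attain the maximum in the definition of $\sigma$,
and let $\bu$ be the $i$th coordinate vector. Then
$B_{\bu}=T\sum_j\max_k\abs{w_{kj}}$. The variables
$\psi_k=(f_i(\x_k)-\E f_i(\x_k))/\sigma$ are orthonormal. Using the error without
an attack and the Cauchy--Schwarz inequality, we get
\begin{align}
K(\sigma-\sqrt R)
&\leq\E\sum_j\ip{\bu}{\y_j}\sum_kw_{kj}\psi_k
\leq T\sum_j\Big(\sum_kw_{kj}^2\Big)^{1/2}\nonumber\\
&\leq T\Big(\sum_j\max_k\abs{w_{kj}}\Big)^{1/2}
\Big(\sum_{j,k}\abs{w_{kj}}\Big)^{1/2}
\leq\sqrt{TB_{\bu}K\Lambda}.
\end{align}
Lemma~\ref{lem:attack} gives $B_{\bu}\leq K\sqrt{8R/\Phi}$. If
$R\leq\sigma^2/4$, it follows that $\sigma^2/4\leq T\Lambda\sqrt{8R/\Phi}$, which
is the claim. If $R>\sigma^2/4$, the claim holds because $\sigma\leq T$,
$\Lambda\geq1$, and $\Phi\leq1$.

For the corollary, summing \eqref{eq:spline} over the equidistant points gives
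\begin{align}
\sum_j\abs{w_{kj}}\leq\frac{2C}{Nh}\Big(1+\frac{Nh}{c_1}\Big)
+\frac Che^{-c_1/h}\leq\frac{2C}{c_0}+\frac{3C}{c_1}.
\end{align}
Thus Theorem~\ref{th:stable} applies with an absolute constant $\Lambda$.

\section{Examples}\label{sec:examples}

Each construction below has loss $\mathcal{O}(\eps^2)$, up to logarithms,
uniformly in $K$. For $K\geq1/\eps$ this is far below $\Phi=\eps$. The examples
serve only to show that the hypotheses are needed, so we do not economize on
workers or precision.

\subsection{A Function That Is Linear on the Data}

Coding helps in this case even if the terms $L_k$ are not allowed. Let $d=m=1$,
let $P$ be supported on $[-1,1]$, and let $f(x)=x$ there. Index $N=2^K$ workers
by $\bs\in\{\pm1\}^K$, put $t^2=8\log(2/\eps)$, and use
\begin{align}
\widetilde{x}_{\bs}=\frac{\ip{\bs}{\X}}{t\sqrt K},\qquad
(\fhat_k)_{k\in[K]}=t\sqrt K\,\E_{\bs}[\bs\,\overline{y}_{\bs}],
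\end{align}
where $\bs$ is uniform. Since $t\sqrt K\,\E_{\bs}[\bs\,\widetilde{x}_{\bs}]=\X$,
the error in a unit direction $\bv$ is
$t\sqrt K\,\E_{\bs}[\ip{\bv}{\bs}(\overline{y}_{\bs}-\widetilde{x}_{\bs})]$.

Hoeffding's inequality gives $\Pr(\abs{\widetilde{x}_{\bs}}>1)\leq\eps^4$. Also,
$\E_{\bs}\widetilde{x}_{\bs}^4\leq3$. Hence
$f(\widetilde{x}_{\bs})-\widetilde{x}_{\bs}$ has $L^2$ norm at most $(T+2)\eps$.
The attack contributes at most
\begin{align}
2T\,\E_{\bs}\big[\abs{\ip{\bv}{\bs}}\mathbf{1}_{\mathcal{B}}\big]
\leq2T\Big(t\eps+\int_t^\infty2e^{-z^2/2}dz\Big)\leq4Tt\eps
\end{align}
to the expectation. Therefore $\Loss(\X)=\mathcal{O}(T^2\eps^2\log^2(2/\eps))$.

\subsection{Discrete Inputs}

Assumption (A1) cannot be dropped. Let $P$ have finite support, and let $f$ be
any nonconstant continuously differentiable function with values in $\Y$. Then
$f$ is injective on some segment $\{\bb+t\bv:\abs{t}\leq1\}$. Choose a linear
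functional $\ell$ that is injective, and at most one in absolute value, on the
finitely many possible batches. Send $\bb+\ell(\X)\bv$ to every worker. An
honest answer then determines the batch. Let $W_{kj}(\y)=f(\x_k')/N$, where $\X'$
is the batch determined by $\y$, or a fixed batch if there is none. This scheme
has $\Loss(\X)\leq D^2\eps^2$ almost surely.

\subsection{Decoders That Compare Answers}

Additivity cannot be relaxed even to degree two. Let
$f(x)=e^{\mathrm{i}x}\in\mathbb{C}\cong\R^2$ and $T=1$. Index $N=2^K$ workers by
the sets $S\subseteq[K]$, and use
\begin{align}
\widetilde{x}_S=\sum_{k\in S}x_k,\qquad
\fhat_k=\frac2N\sum_{S\not\ni k}\overline{y}_{S\cup\{k\}}\,(\overline{y}_S)^*,
\end{align}
where $*$ is complex conjugation. This is the usual two-query decoder of the
Hadamard code. Every honest product equals $f(x_k)$. For each $k$, at most $q$
products are altered, each by at most $3$. Hence $\Loss(\X)\leq36\eps^2$.

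Error location can gain more still. Let $f(x)=x^2$ on $[-1,1]$, and let $P$ be
uniform there. As in LCC~\cite{lcc}, take the polynomial of degree at most $K$
that vanishes at $0$ and equals $x_k$ at $k$. Evaluate it at $N$ fixed points so
close to $0$ that all coded inputs lie in $[-1,1]$. The answers lie on a
polynomial of degree at most $2K$, so $N=2K+2q+1$ workers give zero error. For
$q=K$ and the same $N$, Theorem~\ref{th:main} shows that $J$ stays bounded away
from zero.

\section{Conclusion and Future Directions}

With an affine encoder and an additive decoder, the optimal adversarial error on
independent nondegenerate inputs is of order $\min\{K(q/N)^2,q/N\}$ for every
nonlinear function. No kernel, penalty, or set of design points improves on
repetition by more than a constant factor. A larger gain requires a decoder that
compares answers, an encoder or decoder that adapts to the batch, or dependence
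among the inputs.

Three questions remain. First, the exact constant is unknown when $Kq/N$ does not
tend to zero. Second, apart from Theorem~\ref{th:layer}, our results do not cover
a master node that reorders the inputs or selects the decoder after seeing the
batch. Third, the Hadamard example uses an algebraic identity, and it would be
useful to know which functions admit a gain from decoders that combine answers in
pairs.

\appendices
\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:attack}}

For each worker $j$, choose an index $k(j)$ that maximizes $\omega_{kj}$, and
call it the \emph{owner} of $j$. List the workers so that those with the same
owner are consecutive. Cut the list into $n=\lceil N/q\rceil$ consecutive blocks
of size at most $q$. A \emph{cell} is the nonempty set of all workers in one
block that have a given owner. The block boundaries and the changes of owner
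account for at most $(n-1)+(K-1)$ cuts, so there are at most $K+n-1$ cells.

For a cell $\mathcal{C}$, put
$b_{\mathcal{C}}=\sum_{j\in\mathcal{C}}\omega_{k(j)j}$. These numbers sum to
$B_{\bu}$, so their squares sum to at least $B_{\bu}^2/(K+n-1)$. Some block
$\mathcal{B}$ therefore satisfies
\begin{align}\label{eq:block}
\sum_{\mathcal{C}\subseteq\mathcal{B}}b_{\mathcal{C}}^2
\geq\frac{B_{\bu}^2}{n(K+n-1)}.
\end{align}

Fix $\eta\in(0,1)$. For $j\in\mathcal{B}$, choose $\ba_j^+,\ba_j^-\in\Y$ with
\begin{align}
\ip{\bu}{W_{k(j)j}(\ba_j^+)-W_{k(j)j}(\ba_j^-)}\geq2(1-\eta)\,\omega_{k(j)j}.
\end{align}
Give each cell of $\mathcal{B}$ an independent uniform sign. Each worker in
$\mathcal{B}$ returns $\ba_j^+$ or $\ba_j^-$ according to the sign of its cell.
Every outcome is an admissible attack.

Consider a cell $\mathcal{C}$ with owner $k$, and condition on all other signs.
By additivity, the two possible values of $\ip{\bu}{\fhat_k-f(\x_k)}$ differ by
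at least $2(1-\eta)b_{\mathcal{C}}$. The mean of their squares is thus at least
$(1-\eta)^2b_{\mathcal{C}}^2$. Different cells of $\mathcal{B}$ have different
owners, so these bounds add. Letting $\eta\to0$ and using \eqref{eq:block}, we
obtain
\begin{align}
\Loss(\X)\geq\Big(\frac{B_{\bu}}K\Big)^2\frac K{n(K+n-1)}.
\end{align}
Finally, $n\leq2/\eps$ gives
\begin{align}
\frac K{n(K+n-1)}\geq\frac12\min\Big\{\frac1n,\frac K{n^2}\Big\}\geq\frac\Phi8.
\end{align}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Put $R=\E\,\Loss$, and let $\fhat_k^{\,\circ}$ be the estimate without an attack.
The empty attack is admissible, so
$\sum_k\E\norm{\fhat_k^{\,\circ}-f(\x_k)}^2\leq KR$. By the Cauchy--Schwarz
inequality,
\begin{align}
\sum_k\E\big[\psi_k\ip{\bu}{\fhat_k^{\,\circ}}\big]\geq K\nu-K\sqrt R.
\end{align}
The terms $L_k$ contribute nothing to the left-hand side. By \eqref{eq:gamma},
that side is at most
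\begin{align}
\sum_j\sum_k\omega_{kj}\,\gamma(\psi_k;\y_j)\leq\Gamma B_{\bu}.
\end{align}
Lemma~\ref{lem:attack} gives $B_{\bu}\leq K\sqrt{8R/\Phi}$. Since $\Phi\leq1$, we
conclude that
\begin{align}
\nu\leq\sqrt R+\Gamma\sqrt{8R/\Phi}\leq(1+\Gamma)\sqrt{8R/\Phi}.
\end{align}

\subsection{Proof of Lemma~\ref{lem:influence}}

The idea is that, for most $k$, a change in $\x_k$ can be imitated by a small
shift of the other inputs. To first order the effect of this shift is linear in
$\x_k$, and $\psi$ is orthogonal to it.

\emph{Step 1: A smooth component of $P$.}
Let $g$ be a probability density on $\R$ proportional to $(1-t^2/a^2)_+^3$. It is
twice continuously differentiable, and
$I_g:=\int_{\{g>0\}}(g')^2/g$ is finite. By (A1), for small enough $a>0$ and
$\theta\in(0,1)$, we can write
\begin{align}
P=\theta P_1+(1-\theta)P_2,
\end{align}
where $P_2$ is a probability measure and the density of $P_1$ is a product of $d$
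translates of $g$. We generate the batch as follows. A random set
$\mathcal{I}\subseteq[K]$ contains each index independently with probability
$\theta$. Given $\mathcal{I}$, the inputs are independent, with law $P_1$ on
$\mathcal{I}$ and law $P_2$ outside it.

Let $\pi$ be any product of $n$ translates of $g$, and let $\bw\in\R^n$. We claim
that
\begin{align}\label{eq:taylor}
\norm{\pi(\cdot-\bw)-\pi+\partial_{\bw}\pi}_1\leq\tfrac12C_g\norm{\bw}^2,
\qquad C_g:=\norm{g''}_1+\sqrt2\,I_g,
\end{align}
where $\partial_{\bw}=\sum_iw_i\partial_i$. By Taylor's formula, it suffices to
show that $\norm{\partial_{\bw}^2\pi}_1\leq C_g\norm{\bw}^2$. The diagonal part
$\sum_iw_i^2\partial_i^2\pi$ has $L^1$ norm at most $\norm{g''}_1\norm{\bw}^2$.
The off-diagonal part vanishes where $\pi=0$, and elsewhere it equals
$\pi\sum_{i\neq i'}w_iw_{i'}s_is_{i'}$ with $s_i=\partial_i\pi/\pi$. Under $\pi$,
the $s_i$ are independent, with mean zero and variance $I_g$. Hence
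\begin{align}
\E_\pi\Big(\sum_{i\neq i'}w_iw_{i'}s_is_{i'}\Big)^2
=2I_g^2\sum_{i\neq i'}w_i^2w_{i'}^2\leq2I_g^2\norm{\bw}^4.
\end{align}
This proves \eqref{eq:taylor}, with a constant that does not depend on $n$.

\emph{Step 2: Imitating one input by the others.}
For a nonempty set $\mathcal{T}\subseteq[K]$, let $\bE_{\mathcal{T}}$ be the
block row $[\bE_l]_{l\in\mathcal{T}}$. Let $\boldsymbol\Pi$ be the orthogonal
projector onto its row space, with $d\times d$ diagonal blocks
$\boldsymbol\Pi_{kk}$. Define the leverage of $k\in\mathcal{T}$ by
$\ell_k(\mathcal{T})=\norm{\boldsymbol\Pi_{kk}}_{\op}$. The diagonal blocks are
positive semidefinite, so
\begin{align}\label{eq:lev}
\sum_{k\in\mathcal{T}}\ell_k(\mathcal{T})\leq\operatorname{tr}\boldsymbol\Pi
\leq p.
\end{align}

Suppose that $\ell_k(\mathcal{T})\leq1/2$. For $\bv\in\R^d$, put
\begin{align}
\bv'=(\bI-\boldsymbol\Pi_{kk})^{-1}\bv,\qquad
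\bM\bv=\iota_k\bv-(\bI-\boldsymbol\Pi)\iota_k\bv'.
\end{align}
Block $k$ of $(\bI-\boldsymbol\Pi)\iota_k\bv'$ equals $\bv$. Thus block $k$ of
$\bM\bv$ is zero, and we regard $\bM$ as a linear map into
$(\R^d)^{\mathcal{T}\setminus\{k\}}$. Since
$\bE_{\mathcal{T}}(\bI-\boldsymbol\Pi)=0$, we have
\begin{align}\label{eq:imitate}
\sum_{l\in\mathcal{T}\setminus\{k\}}\bE_l(\bM\bv)_l=\bE_k\bv.
\end{align}
Moreover,
\begin{align}\label{eq:small}
\norm{\bM\bv}^2=\norm{(\bI-\boldsymbol\Pi)\iota_k\bv'}^2-\norm{\bv}^2
=\bv^\top(\bI-\boldsymbol\Pi_{kk})^{-1}\bv-\norm{\bv}^2
\leq2\ell_k(\mathcal{T})\norm{\bv}^2.
\end{align}

\emph{Step 3: Bounding one correlation.}
Fix $k$ and a function $h:\R^p\to[-1,1]$. Condition on
$\mathcal{T}=\mathcal{I}\cup\{k\}$ and on the inputs outside $\mathcal{T}$. Under
this conditioning, $\x_k$ still has law $P$. It is independent of the inputs in
$\mathcal{T}\setminus\{k\}$, which have a joint density $\pi$ as in Step~1. Put
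$\bb=\sum_{l\notin\mathcal{T}}\bE_l\x_l$. Given also $\x_k=\bv$, the mean of
$h(\sum_l\bE_l\x_l)$ is
\begin{align}
Q(\bv)=\int h\Big(\bb+\bE_k\bv+\sum_{l\in\mathcal{T}\setminus\{k\}}
\bE_l\z_l\Big)\pi(\z)\,d\z.
\end{align}

Suppose first that $\ell_k(\mathcal{T})\leq1/2$. By \eqref{eq:imitate} and a
change of variables,
\begin{align}
Q(\bv)=\int h\Big(\bb+\sum_{l\in\mathcal{T}\setminus\{k\}}\bE_l\z_l\Big)
\pi(\z-\bM\bv)\,d\z.
\end{align}
By \eqref{eq:taylor} and \eqref{eq:small}, $Q(\bv)$ differs from an affine
function of $\bv$ by at most $C_g\ell_k(\mathcal{T})\norm{\bv}^2$. This also
holds for $\mathcal{T}=\{k\}$, where $\ell_k(\mathcal{T})\leq1/2$ forces
$\bE_k=0$. Since $\psi$ is orthogonal to affine functions,
\begin{align}
\Big|\int\psi Q\,dP\Big|\leq
C_g\,\ell_k(\mathcal{T})\int\abs{\psi(\bv)}\norm{\bv}^2\,dP(\bv).
\end{align}
If instead $\ell_k(\mathcal{T})>1/2$, then $\abs{Q}\leq1$ gives
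$\abs{\int\psi Q\,dP}\leq2\ell_k(\mathcal{T})\int\abs{\psi}\,dP$. In both cases
the bound is at most $C_1\ell_k(\mathcal{T})$, where $C_1$ depends only on $P$
and $\psi$.

\emph{Step 4: Summation.}
Remove the conditioning and take the supremum over $h$. The event
$\{k\in\mathcal{I}\}$ has probability $\theta$ and is independent of
$\mathcal{I}\cup\{k\}$. Therefore
\begin{align}
\gamma\Big(\psi(\x_k);\sum_l\bE_l\x_l\Big)
\leq C_1\,\E\,\ell_k(\mathcal{I}\cup\{k\})
=\frac{C_1}\theta\,\E\big[\mathbf{1}_{\{k\in\mathcal{I}\}}\,
\ell_k(\mathcal{I})\big].
\end{align}
Summing over $k$ and applying \eqref{eq:lev} proves the lemma with
$C_0=C_1/\theta$.

\subsection{Proof of Lemma~\ref{lem:decomp}}

\emph{Step 1: Choice of the groups.}
Move constants into $L$ so that $W_{kj}(0)=0$, and put
$\mu_j=\sup_{\y\in\Y}\norm{(W_{kj}(\y))_{k\in[K]}}$. Eventually $\Phi=K\eps^2$,
so Lemma~\ref{lem:attack} gives $B_{\bu}=\mathcal{O}(1)$ for each coordinate
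vector $\bu$. Summing over these $m$ vectors, we obtain
\begin{align}
\sum_j\mu_j\leq2K\sum_{\bu}B_{\bu}\leq C_2
\end{align}
for a constant $C_2$ along the whole sequence.

Let $k(j)$ maximize $\abs{e_{jk}}$, and put
\begin{align}
t_j=\max_{l\neq k(j)}\abs{e_{jl}}/\abs{e_{jk(j)}}\in[0,1],
\end{align}
with $t_j=0$ if $K=1$ or if all $e_{jk}$ vanish. Let $\mu$ be the measure on
$[0,1]$ that places mass $\mu_j$ at $t_j$ for each $j$. Along a subsequence,
$\mu$ converges weakly to a finite measure $\mu^\infty$. For every fixed
$\delta>0$ we have $\liminf\mu([0,\delta))\geq\mu^\infty(\{0\})$. We can
therefore choose thresholds $\delta_*\to0$ so slowly that
$\liminf\mu([0,\delta_*])\geq\mu^\infty(\{0\})$. Since $[0,\delta]$ is closed, it
follows that
\begin{align}\label{eq:annulus}
\limsup\mu((\delta_*,\delta])\leq\mu^\infty((0,\delta])
\qquad\text{for every fixed }\delta\in(0,1).
\end{align}

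Define $\mathcal{J}_k=\{j:k(j)=k,\ t_j\leq\delta_*\}$ for $k\in[K]$, and let
$\mathcal{J}_0$ contain the other workers. The sums
$H_k=\sum_{j\in\mathcal{J}_k}h_j$, $0\leq k\leq K$, are bounded by $C_2$. Along a
subsequence they converge weak-$*$ in $L^\infty(\R^{dK})$ to limits
$H_k^\infty$. Since $P$ has a density, they also converge weakly in $L^2(P^K)$.

\emph{Step 2: For $k\geq1$, $H_k^\infty$ depends only on $\x_k$.}
Let $l\neq k$ and $\bv\in\R^d$. For $j\in\mathcal{J}_k$, either $h_j$ is constant
or
\begin{align}
h_j(\X+\iota_l\bv)=h_j\big(\X+(e_{jl}/e_{jk})\iota_k\bv\big),
\qquad\abs{e_{jl}/e_{jk}}\leq\delta_*.
\end{align}
For every $\phi\in L^1(\R^{dK})$, continuity of translation in $L^1$ gives
\begin{align}
\Big\lVert\int\phi(\X)\big(H_k(\X+\iota_l\bv)-H_k(\X)\big)d\X\Big\rVert
\leq C_2\sup_{\norm{\bw}\leq\delta_*\norm{\bv}}
\norm{\phi(\cdot-\bw)-\phi}_1\to0.
\end{align}
Thus $H_k^\infty$ is invariant under all translations of the inputs other than
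$\x_k$. It therefore equals a bounded function $g_k(\x_k)$ almost everywhere.

\emph{Step 3: The form of $H_0^\infty$.}
We have $L=\Delta+F-\sum_{k=0}^KH_k$, and $\Delta\to0$ in $L^2(P^K)$. Hence $L$
converges weakly to $F-\sum_{k=0}^KH_k^\infty$. The affine functions form a
finite-dimensional space, so this limit is affine. It is also bounded almost
everywhere on $\R^{dK}$, because the density is positive. It is therefore
constant. With $r_k:=\iota_kf-g_k$, we conclude that, almost everywhere,
\begin{align}\label{eq:H0}
H_0^\infty(\X)=\text{const}+\sum_{k=1}^Kr_k(\x_k).
\end{align}

\emph{Step 4: Each $r_k$ is constant.}
Let $\phi:\R^d\to\R$ be continuous and compactly supported, with $\int\phi=0$.
Let $\zeta_s$ be the density of $\mathcal{N}(0,s^2\bI)$ on $\R^d$, and put
$\Psi(\X)=\phi(\x_k)\prod_{l\neq k}\zeta_s(\x_l)$. By \eqref{eq:H0},
$\int\Psi H_0^\infty=\int\phi\,r_k$.

Fix $\delta\in(0,1)$. If $t_j>\delta$, there is an index $l\neq k$ with
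$e_{jl}\neq0$ and $\abs{e_{jk}/e_{jl}}\leq1/\delta$. Replacing $\x_k$ by $0$ and
$\x_l$ by $\x_l+(e_{jk}/e_{jl})\x_k$ leaves $h_j$ unchanged. Since
$\norm{\zeta_s(\cdot-\bw)-\zeta_s}_1\leq\norm{\bw}/s$ and $\int\phi=0$, we obtain
\begin{align}
\Big\lVert\int\Psi h_j\Big\rVert
\leq\frac{\mu_j}{\delta s}\int\abs{\phi(\x)}\norm{\x}\,d\x.
\end{align}
The other workers in $\mathcal{J}_0$ have $t_j\in(\delta_*,\delta]$, and each
contributes at most $\mu_j\norm{\phi}_1$. Summing over $\mathcal{J}_0$ and
passing to the limit with \eqref{eq:annulus} gives
\begin{align}
\Big\lVert\int\phi\,r_k\Big\rVert\leq\norm{\phi}_1\,\mu^\infty((0,\delta])
+\frac{C_2}{\delta s}\int\abs{\phi(\x)}\norm{\x}\,d\x.
\end{align}
Let $s\to\infty$ and then $\delta\to0$. We get $\int\phi\,r_k=0$ for every such
$\phi$, so $r_k$ is constant almost everywhere. Hence
$H_k^\infty(\X)=\iota_kf(\x_k)+\text{const}$, as claimed.

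\end{document}
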